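\documentclass[12pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\lspan}{\operatorname{span}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{On Douglas--Rachford operators\\ that are proximal mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
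\maketitle

\begin{abstract}
\noindent
The Douglas--Rachford operator of two convex functions is a resolvent, but rarely a proximal mapping. For quadratic functions it is a proximal mapping exactly when the Hessians commute, so the spectral theorem describes all the exceptions.

We prove two nonlinear counterparts in $\RR^n$. For an arbitrary family of proper lower semicontinuous convex functions, all splitting operators built from the reflected resolvents by composing and averaging are proximal mappings if and only if, on each orbit, the reflected resolvents act coordinatewise in some orthonormal basis. For a convex cone of real-analytic convex functions, all Douglas--Rachford operators are proximal mappings if and only if, after a translation and an orthogonal splitting, the functions are separable functions of eigenvalues or singular values in spaces from an explicit list. Besides the classical matrix spaces, the list contains exceptional spaces and a family built from Clifford algebras. Analyticity cannot be weakened to infinite differentiability.
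\end{abstract}

\section{Introduction}

Our setting is the Euclidean space
\begin{equation}
X=\RR^n,
\end{equation}
and $\Gamma_0(X)$ is the set of proper lower semicontinuous convex functions on $X$. Each $f\in\Gamma_0(X)$ has a \emph{proximal mapping} $\Prox_f=(\Id+\partial f)^{-1}$ and a \emph{reflected resolvent} $R_f=2\Prox_f-\Id$. To minimize $f+g$, the Douglas--Rachford algorithm \cite{LM} iterates
\begin{equation}
T_{f,g}=\tfrac12(\Id+R_gR_f).
\end{equation}
This operator is always the resolvent of a maximally monotone operator. If it is even a proximal mapping $\Prox_h$, then the algorithm is a descent method for the convex function $h$, and G\"uler's estimates \cite{Guler} apply to it.

Eckstein \cite{Eck} observed that such an $h$ need not exist. Bauschke, Schaad and Wang \cite{BSW} studied the case in which $\partial f$ and $\partial g$ are linear relations. There $T_{f,g}$ is a proximal mapping exactly when $R_f$ and $R_g$ commute, and they showed that these pairs form a closed nowhere dense set if $n\ge2$. They asked what happens for general subdifferentials. Xue \cite{Xue} took up that question, again with a negative conclusion.

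These results say that the exceptions are rare. They leave open what the exceptions are. In the linear case they are the pairs that are separable in a common orthonormal basis. In the nonlinear case there are more. If $f$ is the nuclear norm and $g$ is the indicator function of the operator norm ball, then $R_f$ and $R_g$ act on each singular value separately, and $T_{f,g}$ is a proximal mapping for that reason. Is some form of singular value decomposition always responsible? The question is best put to classes of functions, because a single pair may carry no information: if $g$ is a multiple of $\|\cdot\|^2$, then $T_{f,g}$ is a proximal mapping for every $f$.

For $\cF\subseteq\Gamma_0(X)$, let $\cS(\cF)$ be the smallest set of mappings that is closed under composition and convex combination and contains $\Id$ and the \emph{generators} $R_{\gamma f}$, where $f\in\cF$ and $\gamma>0$. We call the firmly nonexpansive mappings $\frac12(\Id+S)$, where $S\in\cS(\cF)$, the \emph{splitting operators} of $\cF$. The convex set $\cS(\cF)x$ is the \emph{orbit} of $x$.

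\emph{We show, with no assumption on $\cF$, that all splitting operators are proximal mappings if and only if the generators act coordinatewise on every orbit, in an orthonormal basis depending on the orbit (Theorem~\ref{t:spectral}). For convex cones of real-analytic functions, we show that it suffices to test the Douglas--Rachford operators, and we list all cones that pass the test (Theorem~\ref{t:analytic}).}

The functions in the list are sums of trace functions $\sum_i\theta(\lambda_i(x))$, where the $\lambda_i(x)$ are eigenvalues or singular values in one of the spaces of Definition~\ref{d:list}. Some of these spaces have no underlying transitive symmetry group. We also settle the case of a single analytic pair with arbitrary weights, provided that each Hessian has simple eigenvalues somewhere (Corollary~\ref{c:pair}).

That trace functions are convex and have explicit proximal mappings is well understood; see Lewis \cite{Lewis96,Lewis00}, Baes \cite{Baes}, and Gowda and Jeong \cite{GJ}. In those works a spectral decomposition is given in advance, whereas here it is the conclusion. Conditions under which a composition of proximal mappings is proximal appear in \cite{Yu,Comb}. The idea of a nonlinear spectral theory in convex analysis goes back to Zarantonello \cite{Zar}, who built one from projections onto cones. Our list rests on Terng's theory of isoparametric submanifolds and on their classification, which we quote. What we add is the passage from the Douglas--Rachford operator to that geometry.

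Section~\ref{s:aux} collects auxiliary results on gradient fields, trace functions, isoparametric submanifolds and commuting Hessians. The main results are in Section~\ref{s:main}. For convex analysis we follow \cite{BC}, and for Lipschitz mappings \cite{EG}.

\section{Auxiliary results}\label{s:aux}

\subsection{Gradient fields}

A Lipschitz mapping $U\colon X\to X$ is a gradient field if and only if its Jacobian $DU$ is symmetric almost everywhere (a.e.). In that case $DU$ is symmetric wherever it exists. Pointwise limits of nonexpansive gradient fields are gradient fields. We use the following characterization throughout.

\begin{fact}[{Moreau \cite{Moreau}; see also \cite[Theorem~18.15]{BC}}]\label{f:prox}
For a nonexpansive $S\colon X\to X$, the mapping $\frac12(\Id+S)$ is a proximal mapping if and only if $S$ is a gradient field.
\end{fact}

Call a Lipschitz mapping $U$ \emph{nondegenerate} if $DU$ is invertible a.e. We need two elementary observations. First, if $R$ and $U$ are Lipschitz, then by the area formula $R$ is differentiable at $Ux$ for a.e.\ $x$ at which $DU(x)$ is invertible. The chain rule holds at these points. Second, $(1-\theta)\Id+\theta U$ is nondegenerate for all but countably many $\theta\in[0,1]$, because $DU(x)$ has at most $n$ eigenvalues. Hence the nondegenerate members of $\cS(\cF)$ are dense in $\cS(\cF)$. Here and below, density refers to uniform convergence on bounded sets, which is a separable metrizable topology.

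\begin{lemma}\label{l:comm}
Suppose that all members of $\cS(\cF)$ are gradient fields, and let $U,V\in\cS(\cF)$. Then $DU(x)$ and $DV(x)$ commute for a.e.\ $x$.
\end{lemma}
\begin{proof}
For $0<\theta\le\frac14$, the mapping $V_\theta=(1-\theta)\Id+\theta V$ has a $2$-Lipschitz inverse. The Jacobian of $UV_\theta$ is a.e.\ the product of the symmetric matrices $DU(V_\theta x)$ and $DV_\theta(x)$, and it is itself symmetric. Hence $DU(V_\theta x)$ commutes with $DV(x)$. Approximating $DU$ in $L^1_{\rm loc}$ by continuous functions, we see that $DU\circ V_\theta\to DU$ in $L^1_{\rm loc}$ as $\theta\to0$.
\end{proof}

\begin{lemma}\label{l:rank}
Let $(v_j)$ be a countable family of Lipschitz mappings on $X$, and set $E(x)=\lspan\{v_j(x)\}$. Then a.e.\ $x$ has the following property: if $v$ is a finite linear combination of the $v_j$ and $v(x)=0$, then the range of $Dv(x)$ lies in $E(x)$.
\end{lemma}
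\begin{proof}
On the set where $\dim E=r$, all the locally Lipschitz mappings $v_{j_0}\wedge\dots\wedge v_{j_r}$ vanish. Hence their derivatives vanish a.e.\ on that set. Take such a point $x$, at which all $v_j$ are differentiable, and a basis $v_{j_1}(x),\dots,v_{j_r}(x)$ of $E(x)$. Differentiating $v\wedge v_{j_1}\wedge\dots\wedge v_{j_r}$ at $x$ in a direction $\xi$ gives $Dv(x)\xi\wedge v_{j_1}(x)\wedge\dots\wedge v_{j_r}(x)=0$.
\end{proof}

A mapping $R$ acts \emph{coordinatewise} on a set $C$, in a given orthonormal basis, if there are nonexpansive functions $\rho_i\colon\RR\to\RR$ such that $(Ry)_i=\rho_i(y_i)$ for all $y\in C$ and all $i$.

\begin{lemma}\label{l:form}
Let $C\subseteq\RR^r$ be a convex set with nonempty interior, and let $\mathcal R$ be a family of self-mappings of $C$ that act coordinatewise. Suppose that $C$ is the orbit of $0$ under the mappings obtained from $\mathcal R\cup\{\Id\}$ by composition and convex combination. If a linear form $\ell$ and an alternating bilinear form $c$ satisfy
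\begin{equation}\label{e:form}
(\forall R\in\mathcal R)(\forall y\in C)\quad \ell(Ry-y)+c(y,Ry)=0,
\end{equation}
then $\ell=0$ and $c=0$.
\end{lemma}
\begin{proof}
Applying $\partial_i\partial_j$ to \eqref{e:form} in the sense of distributions, where $i\ne j$, gives
$c_{ij}\big(\rho_j'(y_j)-\rho_i'(y_i)\big)=0$ in the interior of $C$. So if $c_{ij}\ne0$, then $\rho_i$ and $\rho_j$ are affine with the same slope on the relevant intervals.

Join $i$ and $j$ when $c_{ij}\neq0$, and suppose that this graph has a component $J$ with at least two elements. Each $R\in\mathcal R$ acts on the coordinates in $J$ by $y_J\mapsto\sigma y_J+b$, for some $\sigma\in\RR$ and $b\in\RR^J$. The terms of \eqref{e:form} that depend on $y_J$ are $(\sigma-1)\ell(y_J)+c(y_J,b)$. Hence
\begin{equation}\label{e:homothety}
c(b,\cdot)=(\sigma-1)\ell\quad\text{on }\RR^J.
\end{equation}
The set of mappings $y_J\mapsto\sigma y_J+b$ that satisfy \eqref{e:homothety} contains the identity and is closed under composition and convex combination. Since $C$ is the orbit of $0$, the corresponding vectors $b$ span $\RR^J$. Thus $c$ has rank at most one on $\RR^J$. Being alternating, it vanishes there, which is a contradiction.

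Therefore $c=0$. Now \eqref{e:form} says that $\ell\circ R=\ell$ on $C$, so $\ell$ vanishes on the orbit of $0$.
\end{proof}

\subsection{Trace functions}

\begin{definition}\label{d:list}
A \emph{spectral space} is a Euclidean space $V$ with a mapping $\lambda\colon V\to\RR^r$ from the following list. The entries of $\lambda$ are arranged decreasingly, and the inner product is scaled so that $\|\lambda(x)\|=\|x\|$.

\emph{Type I} consists of the simple Euclidean Jordan algebras with their eigenvalues. These are $\RR$; the spaces $\RR\times\RR^k$, $k\ge2$, with $\lambda(\tau,u)=(\tau+\|u\|,\tau-\|u\|)/\sqrt2$; the Hermitian matrices of size $r\ge3$ over $\RR$, $\mathbb C$ or $\mathbb H$; and the Hermitian $3\times3$ matrices over the octonions.

\emph{Type II} consists of the following spaces.
\begin{enumerate}[(a)]
\item Rectangular matrices over $\RR$, $\mathbb C$ or $\mathbb H$, with their singular values. (One row gives the Euclidean norm.)
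\item Complex symmetric matrices, quaternionic skew-Hermitian matrices, and real or complex skew-symmetric matrices, with their singular values. In the skew-symmetric case we take one value for each $2\times2$ block of the normal form.
\item The complexification of the Hermitian $3\times3$ octonionic matrices, with its three singular values. This is the tangent space of the symmetric space EVII.
\item Traceless Hermitian $4\times4$ matrices over $\mathbb H$, with the three numbers $|\mu_1+\mu_2|$, $|\mu_1+\mu_3|$, $|\mu_1+\mu_4|$, where the $\mu_i$ are the eigenvalues.
\item $\RR^k\times\RR^l$, $k,l\ge2$, with $\lambda(u,v)=\big(\|u\|+\|v\|,\,\big|\|u\|-\|v\|\big|\big)/\sqrt2$.
\item $\RR^{2l}$ with symmetric matrices $Q_0,\dots,Q_m$ such that $Q_iQ_j+Q_jQ_i=2\delta_{ij}\Id$, where $1\le m\le l-2$, and with
\begin{equation}
\lambda_{1,2}(x)=\sqrt{\tfrac12\big(\|x\|^2\pm q(x)\big)},\qquad q(x)=\Big(\sum_i\scal{Q_ix}{x}^2\Big)^{1/2}.
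\end{equation}
\item The spaces in (f), and the real or complex skew-symmetric $5\times5$ matrices, with $(\lambda_1,\lambda_2)$ replaced by $(\lambda_1+\lambda_2,\lambda_1-\lambda_2)/\sqrt2$.
\end{enumerate}
A \emph{trace function} on $V$ is a function $\Theta(x)=\sum_i\theta(\lambda_i(x))$, where $\theta\in\Gamma_0(\RR)$ and, for type II, $\theta$ is even.

A family $\cF\subseteq\Gamma_0(X)$ is \emph{simultaneously spectral} if there are a point $a\in X$ and an orthogonal decomposition of $X$ into spectral spaces $V_1,\dots,V_k$ such that every $f\in\cF$ has the form
\begin{equation}
f(a+x_1+\dots+x_k)=\Theta_1(x_1)+\dots+\Theta_k(x_k)\qquad(x_j\in V_j),
\end{equation}
with trace functions $\Theta_j$ depending on $f$.
\end{definition}

The list has overlaps in low dimensions, which do no harm. A \emph{frame} of $V$ is an orthonormal family $e_1,\dots,e_r$ such that, for all $t\in\RR^r$, the vector $\lambda(\sum t_ie_i)$ is the decreasing rearrangement of $(t_i)$ for type I, and of $(|t_i|)$ for type II. Every spectral space has two properties:
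\begin{equation}\label{e:P}
\text{each $x$ equals $\textstyle\sum\lambda_i(x)e_i$ for some frame,}\quad\text{and}\quad
\scal xy\le\scal{\lambda(x)}{\lambda(y)}.
\end{equation}
Indeed, the level sets of $\lambda$ are unions of leaves of an isoparametric foliation, and the normal spaces of its regular leaves are spans of frames. For (f), see \cite{FKM}. The spaces of type I and (a)--(e) are isotropy representations of symmetric spaces, possibly with a trivial summand \cite{Helg,Lewis00}. In (g) the foliation is unchanged and the frames are rotated by $\pi/4$. To get the inequality in \eqref{e:P}, maximize $\scal\cdot y$ over a regular leaf. At a maximizer, $y$ lies in the normal space, and there the claim is the rearrangement inequality. Continuity covers the other leaves.

The next lemma is proved by the standard argument; compare \cite{Lewis96}.

\begin{lemma}\label{l:suff}
Let $\cF$ be simultaneously spectral. Then all splitting operators of $\cF$ are proximal mappings, and so is $\Prox_g\Prox_f$ for all $f,g\in\cF$.
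\end{lemma}
\begin{proof}
It suffices to consider one spectral space. By \eqref{e:P}, the conjugate of $\Theta=\sum\theta\circ\lambda_i$ is $\sum\theta^*\circ\lambda_i$. Applying this to $\theta^*$ shows that $\Theta\in\Gamma_0(V)$. The equality case of the Fenchel--Young inequality then gives
\begin{equation}\label{e:proxtrace}
\Prox_\Theta\Big(\sum t_ie_i\Big)=\sum\Prox_\theta(t_i)\,e_i\quad\text{for every frame.}
\end{equation}
Hence each operator in the statement has the form $\sum t_ie_i\mapsto\sum\tau(t_i)e_i$, where $\tau\colon\RR\to\RR$ is nondecreasing, nonexpansive and, for type II, odd. Such a $\tau$ equals $\Prox_\theta$ for some $\theta\in\Gamma_0(\RR)$, which is even for type II. Now apply \eqref{e:proxtrace} again.
\end{proof}

\subsection{Isoparametric submanifolds}

Let $M\subseteq X$ be a connected smooth submanifold of codimension $r$ with orthonormal normal fields $\nu_1,\dots,\nu_r$. Suppose that they are \emph{parallel}, that is, $D_\xi\nu_i$ is tangent to $M$ whenever $\xi$ is. The mappings $\xi\mapsto-D_\xi\nu_i$ are then symmetric and commute. If their joint eigenvalues $\kappa\in\RR^r$ and the multiplicities do not depend on the point, then $M$ is \emph{isoparametric}. Write
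\begin{equation}
\Phi(p,t)=p+\sum_it_i\nu_i(p)\qquad(p\in M,\ t\in\RR^r).
\end{equation}

\begin{fact}[Terng \cite{Terng85,Terng87}; see also \cite{PT}]\label{f:terng}
An isoparametric submanifold is an open part of a complete connected one, which is real-analytic and to which the $\nu_i$ extend as analytic parallel fields. For complete $M$, the following hold.
\begin{enumerate}[\rm(i)]
\item The reflections in the hyperplanes $\{t\mid\scal\kappa t=1\}$, $\kappa\neq0$, generate a finite group $W$, the Weyl group.
\item The leaves $M_t=\Phi(M\times\{t\})$ partition $X$, and $M_t=M_{t'}$ if and only if $t'\in Wt$.
\item After a translation, $X$ splits orthogonally into a subspace contained in the tangent spaces of all leaves and invariant under translation along them, a subspace orthogonal to all leaves, and one summand for each irreducible factor of $W$. Each of the last summands carries a compact irreducible isoparametric submanifold centred at $0$, and the leaves are products accordingly.
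\end{enumerate}
\end{fact}

\begin{fact}\label{f:class}
Let $M$ be a compact irreducible isoparametric submanifold not contained in a hyperplane.
\begin{enumerate}[\rm(i)]
\item If $W$ has rank one, then $M$ is a sphere.
\item If $W$ has type $A_2$, then $M$ is a principal orbit in the traceless Hermitian $3\times3$ matrices over $\RR$, $\mathbb C$, $\mathbb H$ or the octonions \cite{Cartan}.
\item If $W$ has type $B_2$, then $M$ is a level set of $\lambda$ in {\rm(f)} or in the real or complex skew-symmetric $5\times5$ matrices \cite{CCJ,Imm,Chi}.
\item If $W$ has rank at least three, then $M$ is a principal orbit of the isotropy representation of an irreducible symmetric space \cite{Thor}.
\end{enumerate}
All statements are up to congruence.
\end{fact}

\begin{lemma}\label{l:recog}
Let $M$ be complete and isoparametric. Suppose that, in some orthonormal coordinates on $\RR^r$ centred at a fixed point of $W$, each reflection in $W$ has a root $e_i$ or $e_i\pm e_j$. Let $\cF$ be a family of real-valued convex functions such that, in these coordinates, $f(\Phi(p,t))=\sum_i\theta_{f,i}(t_i)$ for all $f\in\cF$, $p$ and $t$. Then $\cF$ is simultaneously spectral.
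\end{lemma}
\begin{proof}
Each $f$ is constant along the first subspace in Fact~\ref{f:terng}(iii). That subspace contributes copies of $\RR$ with $\theta=0$.

Join $i$ and $j$ if $e_i+e_j$ or $e_i-e_j$ is a root, and let $I$ be a component of this graph. Change the signs of coordinates so that the roots on a spanning tree of $I$ are differences. Then $W$ contains all permutations of $I$. The factor $W_I$ of $W$ acting on $\RR^I$ is therefore the symmetric group, or the signed permutation group of type $B$ or $D$. By Fact~\ref{f:terng}(ii), the sum $\sum_i\theta_{f,i}(t_i)$ is $W$-invariant. So the $\theta_{f,i}$ with $i\in I$ differ by constants, and we may take them equal. In types $B$ and $D$ they are even.

By Fact~\ref{f:terng}(iii), $X$ splits according to the components $I$. It remains to identify each summand, with the mapping that sends a point to the rearrangement of $(t_i)_{i\in I}$ or of $(|t_i|)_{i\in I}$, as a spectral space.

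If $W_I$ is the symmetric group, the summand is the sum of a line and, when $|I|\ge2$, an irreducible part of type $A_{|I|-1}$. Fact~\ref{f:class} and the tables of restricted root systems \cite[Chapter~X]{Helg} give the spaces of type I. Type $B_1$ gives the Euclidean norm, and $D_2=A_1\times A_1$ gives (e). Type $B_2$ is covered by Fact~\ref{f:class}(iii). For $|I|\ge3$, the symmetric spaces with restricted root system $B$, $C$, $BC$ or $D$ give (a), (b) and (c), together with the spaces of type $A_3=D_3$. The latter are the traceless Hermitian $4\times4$ matrices over $\RR$, $\mathbb C$ and $\mathbb H$. They are, respectively, the real $3\times3$ matrices, the real skew-symmetric $6\times6$ matrices, and (d).

These identifications match our coordinates with the standard ones up to $W_I$ and a symmetry of the Coxeter diagram. In type $A$ that symmetry is induced by $-\Id$ on the traceless part. In type $D$ it changes one sign, which does not affect $(|t_i|)$. The additional symmetries of $D_4$ are induced by triality automorphisms of $\mathfrak{so}(4,4)$ or $\mathfrak{so}(8)$, and hence by isometries of the space. The only other case is $B_2$, where the symmetry produces (g).
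\end{proof}

\subsection{Commuting Hessians}

For a real-analytic function $f\colon X\to\RR$, write $H_f=\nabla^2f$. The following proposition turns local information on the eigenspaces of Hessians into a global normal form.

\begin{proposition}\label{p:key}
Let $\cF$ be a family of real-analytic convex functions on $X$, and let $h$ be a positive linear combination of members of $\cF$. Suppose that on a nonempty open set $\Omega$ the spectral projectors $\pi_1,\dots,\pi_m$ of $H_h$ are analytic, and that for all $f\in\cF$, $y\in\Omega$ and all indices $a,b$,
\begin{equation}\label{e:key}
H_f(y)\in\lspan\{\pi_1(y),\dots,\pi_m(y)\},\qquad
D\pi_a(y)\big[\pi_b(y)\nabla f(y)\big]=0.
\end{equation}
Then $\cF$ is simultaneously spectral.
\end{proposition}
\begin{proof}
Set $E(y)=\lspan\{\pi_b(y)\nabla f(y)\mid f\in\cF,\ 1\le b\le m\}$, and shrink $\Omega$ so that $E$ has constant dimension $r$. If $r=0$, all $f$ are constant, so assume that $r\ge1$. The space $E(y)$ is invariant under the $\pi_a(y)$. It is spanned by the values of the fields
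\begin{equation}
Y=H_h^k\nabla f\qquad(k\ge0,\ f\in\cF),
\end{equation}
which are analytic on all of $X$.

\emph{Step 1: a family of flats.} We claim that $DY\in\lspan\{\pi_a\}$ on $\Omega$. For $k=0$ this is \eqref{e:key}. Suppose it holds for $Y$. The symmetry of the third derivative of $h$ gives
\begin{equation}
D(H_hY)=D_YH_h+H_h\,DY .
\end{equation}
Since $Y\in E$, we have $D_Y\pi_a=0$ and hence $D_YH_h\in\lspan\{\pi_a\}$. This proves the claim.

Thus each $DY$ is symmetric and leaves $E$ and $E^\perp$ invariant. Since $D_{Y'}Y\in E$ for any two of our fields, $E$ is integrable and its leaves are open pieces of affine subspaces. The $\pi_a$ are constant on these leaves. Since the $Y$ are locally gradients, $E^\perp$ is integrable too. Let $M$ be a small connected piece of one of its leaves. The fields $Y$ are parallel normal fields on $M$, so constant linear combinations of them form a parallel orthonormal normal frame $\nu_1,\dots,\nu_r$.

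For $p\in M$ and $f\in\cF$, we have $\nabla f(\Phi(p,t))\in E(p)$ for small $t$, and therefore for all $t$ by analyticity. The derivative of $\Phi$ with respect to $p$ takes values in $E(p)^\perp$. Hence
\begin{equation}\label{e:basic}
f(\Phi(p,t))=\tilde f(t)
\end{equation}
does not depend on $p$. It follows that
\begin{equation}\label{e:Y}
Y(\Phi(p,t))=\sum_i\tilde Y_i(t)\nu_i(p),\qquad\text{where}\quad\tilde Y=(\nabla^2\tilde h)^k\nabla\tilde f .
\end{equation}

\emph{Step 2: $M$ is isoparametric.} Choose $r$ of the fields $\tilde Y$ that are linearly independent at $t=0$. Their determinant $\Delta$ is a nonzero analytic function on $\RR^r$.

Let $\xi\ne0$ be a tangent vector at $p$ with $D_\xi\nu_i=-\kappa_i\xi$ for all $i$. If $\scal\kappa t=1$, then the derivative of $\Phi(\cdot,t)$ in the direction $\xi$ is zero. Differentiating \eqref{e:Y} in that direction gives $\scal\kappa{\tilde Y(t)}=0$ for every $Y$. So $\Delta$ vanishes on the hyperplane $\{t\mid\scal\kappa t=1\}$ whenever $\kappa\neq0$.

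A nonzero analytic function vanishes on at most countably many hyperplanes. The joint eigenvalues $\kappa$ thus lie in a countable set. They vary continuously on the connected manifold $M$, so they are constant, with constant multiplicities.

Replace $M$ by its complete extension from Fact~\ref{f:terng}. By analyticity \eqref{e:basic} persists, and every $\tilde f$ is $W$-invariant. Move the origin of $\RR^r$ to a fixed point of $W$, and let $t^\circ$ denote the old origin.

\emph{Step 3: the roots.} Fix a point $p$ of the original piece of $M$, and identify $E(p)$ with $\RR^r$. Let $E_a$ run through the nonzero spaces $\pi_a(p)E(p)$. Near $t^\circ$, and hence everywhere, each $\nabla^2\tilde f(t)$ is a scalar on each $E_a$. Therefore $\tilde f(t)=\sum_af_a(t_a)$, where $t_a$ is the component of $t$ in $E_a$. If $\dim E_a\ge2$, a function with scalar Hessian is quadratic, so
\begin{equation}\label{e:quad}
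f_a(t_a)=\tfrac12\mu_f\|t_a\|^2+\scal{b_f}{t_a}+\text{constant}.
\end{equation}

The $E_a$ are the eigenspaces of $\nabla^2\tilde h(t^\circ)$. For $w\in W$, the matrix $w\nabla^2\tilde h(t^\circ)w^{-1}=\nabla^2\tilde h(wt^\circ)$ is a scalar on each $E_a$, so $W$ permutes the $E_a$. If a reflection $w$ moves some $E_a$, then $w-\Id$ is injective on $E_a$ and has rank one. In this case $w$ interchanges two one-dimensional blocks. Otherwise the root of $w$ lies in a single block $E_a$.

Suppose that this block has dimension at least two. By \eqref{e:quad} and invariance, the root is orthogonal to every $b_f$. By the definition of $E$, the vectors $\mu_ft^\circ_a+b_f$ span $E_a$, so the $b_f$ span a subspace of codimension at most one. Hence $E_a$ contains at most one root, up to scalars.

In each block choose an orthonormal basis that contains the root of that block, if there is one. In the resulting basis every $\tilde f$ is separable, and every root is a multiple of $e_i$ or $e_i\pm e_j$. Lemma~\ref{l:recog} completes the proof.
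\end{proof}

\section{Main results}\label{s:main}

We begin with a nonlinear form of simultaneous diagonalization. It requires no smoothness, and the functions may take the value $+\infty$.

\begin{theorem}\label{t:spectral}
For $\cF\subseteq\Gamma_0(X)$, the following are equivalent.
\begin{enumerate}[\rm(i)]
\item Every splitting operator of $\cF$ is a proximal mapping.
\item For every $x\in X$ there is an orthonormal basis of $X$ in which all $R_{\gamma f}$, where $f\in\cF$ and $\gamma>0$, act coordinatewise on the orbit of $x$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\cS=\cS(\cF)$. By Fact~\ref{f:prox}, (i) says that all members of $\cS$ are gradient fields.

(i)$\Rightarrow$(ii): Let $R$ be a generator, let $U,V\in\cS$ be nondegenerate, and set $V^\theta=(1-\theta)V+\theta U$. For a.e.\ $x$, the matrix $DV^\theta(x)$ is invertible for all but finitely many $\theta$. By Fubini's theorem, for a.e.\ $(x,\theta)$ the mapping $R$ is differentiable at $V^\theta x$ and
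\begin{equation}\label{e:quot}
DR(V^\theta x)=D(RV^\theta)(x)\,DV^\theta(x)^{-1}.
\end{equation}
Hence, for a.e.\ $x$, the matrix $B(x)=\int_0^1DR(V^\theta x)\,d\theta$ is symmetric, has norm at most $1$, and satisfies
\begin{equation}
RUx-RVx=B(x)(Ux-Vx).
\end{equation}
Both $RV^\theta$ and $V^\theta$ belong to $\cS$. By \eqref{e:quot}, Lemma~\ref{l:comm} and Fubini's theorem, the matrices $B(x)$ belonging to any two triples $(R,U,V)$ commute for a.e.\ $x$.

Let the triples run through a countable dense set. For a.e.\ $x$, all the matrices $B(x)$ are diagonal in one orthonormal basis $(e_i)$, and so
\begin{equation}\label{e:closed}
|\scal{RUx-RVx}{e_i}|\le|\scal{Ux-Vx}{e_i}|\qquad(1\le i\le n).
\end{equation}
By density, \eqref{e:closed} holds for all generators $R$ and all $U,V\in\cS$. Since the set of orthonormal bases is compact, such a basis exists for every $x$. This is (ii).

(ii)$\Rightarrow$(i): The set $\cS$ is obtained from $\Id$ by repeatedly taking convex combinations and composing with a generator on the left. So it suffices to show that $R_0S$ is a gradient field whenever $R_0$ is a generator and $S\in\cS$ is a gradient field. Replacing $S$ by $(1-\theta)\Id+\theta S$ with $\theta$ close to $1$, we may assume that $S$ is nondegenerate.

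Choose a countable dense set $\mathcal R$ of generators containing $R_0$, and a countable dense set $\mathcal U$ of nondegenerate members of $\cS$ containing $S$. For a.e.\ $x$, every $U\in\mathcal U$ is differentiable at $x$, every $R\in\mathcal R$ is differentiable at every $Ux$, and the conclusion of Lemma~\ref{l:rank} holds for the family of all $U-\Id$ and $RU-\Id$. Fix such a point, and translate so that $x=0$. Let $C$ be its orbit, let $E=\lspan C$, and let $\Pi$ be the orthogonal projector onto $E^\perp$. We must show that $DR_0(Sx)\,DS(x)$ is symmetric.

We first look along $E$. Every $V\in\cS$ maps $C$ into $C$ and acts on it coordinatewise, in the basis from (ii). Suppose that $V|_C$ has a derivative $L\colon E\to E$ at $y\in C$. The cone generated by $C-y$ has nonempty interior in $E$. For $\xi$ in this cone, $(L\xi)_i$ is $\xi_i$ times a one-sided derivative of a function of one variable. By linearity, $L$ is the restriction to $E$ of a diagonal matrix that leaves $E$ invariant. All such restrictions are symmetric and commute with each other. This has three consequences.
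\begin{itemize}
\item The symmetric matrices $DS(x)$ and $DR(Ux)$ leave $E$ invariant, and hence commute with $\Pi$.
\item The product $DR_0(Sx)\,DS(x)$ is symmetric on $E$.
\item There is an orthonormal basis of $E$ in which the Jacobian of each $V|_C$ is diagonal a.e. Since $C$ is convex, each $V$ acts coordinatewise on $C$ in this basis of $E$.
\end{itemize}

It remains to look across $E$. The points $Ux$, $U\in\mathcal U$, are dense in $C$ and span $E$. By Lemma~\ref{l:rank}, there is an affine mapping $N\colon E\to\RR^{n\times n}$ such that
\begin{equation}
N(0)=\Pi,\qquad N(Ux)=\Pi\,DU(x),\qquad N(RUx)=\Pi\,D(RU)(x)
\end{equation}
for all $U\in\mathcal U$ and $R\in\mathcal R$. For $y=Ux$, the chain rule gives $N(Ry)=DR(y)N(y)$. Hence $N(y)\tran N(Ry)$ is symmetric. By continuity this holds for all $y\in C$ and all generators $R$.

Each entry of $N(y)\tran N(z)-N(z)\tran N(y)$ has the form $\ell(z-y)+c(y,z)$, with $\ell$ linear and $c$ alternating. By Lemma~\ref{l:form}, all these entries vanish identically. Taking $y=0$ and $z=R_0Sx$ shows that $\Pi\,DR_0(Sx)\,DS(x)$ is symmetric. So the product is symmetric on $E^\perp$ as well as on $E$.
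\end{proof}

For analytic functions, the Douglas--Rachford operators alone force this structure, and the orbitwise bases fit together in one of the ways listed in Definition~\ref{d:list}.

\begin{theorem}\label{t:analytic}
Let $\cF$ be a nonempty family of real-analytic convex functions $X\to\RR$, and let $\cC$ be the convex cone of their positive linear combinations. The following are equivalent.
\begin{enumerate}[\rm(i)]
\item $T_{f,g}$ is a proximal mapping for all $f,g\in\cC$.
\item $\Prox_g\Prox_f$ is a proximal mapping for all $f,g\in\cC$.
\item Every splitting operator of $\cF$ is a proximal mapping.
\item $\cF$ is simultaneously spectral.
\end{enumerate}
\end{theorem}
\begin{proof}
If (iv) holds, then $\cC$ is simultaneously spectral too, and Lemma~\ref{l:suff} gives (i)--(iii). We show that each of (i)--(iii) implies
\begin{equation}\label{e:star}
(\forall f,g\in\cC)(\forall z\in X)\quad
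H_g(z)\text{ commutes with }H_f\big(z+\nabla g(z)\big),
\end{equation}
and then that \eqref{e:star} implies (iv).

\emph{Step 1: deriving \eqref{e:star}.} At the point $y+\nabla f(y)$, the Jacobian of $\Prox_f$ is $(\Id+H_f(y))^{-1}$, and $R_f$ takes the value $y-\nabla f(y)$. So if $T_{\alpha f,\beta g}$ is a proximal mapping, the symmetry of its Jacobian shows that
\begin{equation}\label{e:DRcomm}
H_f(y)\text{ commutes with }H_g(z)\quad\text{whenever}\quad
y-\alpha\nabla f(y)=z+\beta\nabla g(z).
\end{equation}
Assume (i). Fix $z$, set $\beta=1$, solve for $y$ by the implicit function theorem, and let $\alpha\to0$. This gives \eqref{e:star}.

In the same way, \eqref{e:star} follows if every $\Prox_g\Prox_f$ is a gradient field, which is the case under (ii).

Assume (iii). It suffices to show that $\Prox_f$ lies in the closure of $\cS(\cF)$ for every $f\in\cC$, because this closure consists of gradient fields and is closed under composition. Write $f=f_1+\dots+f_k$, where the $f_j$ are positive multiples of members of $\cF$. For $\varepsilon>0$, iterate the contraction
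\begin{equation}
p\mapsto\frac1{1+\varepsilon}\Big(\varepsilon x+\frac1k\sum_j\Prox_{k\varepsilon f_j}p\Big),
\end{equation}
starting at $p=x$. As functions of $x$, the iterates belong to $\cS(\cF)$. Their limit is the proximal mapping of the sum of the Moreau envelopes of the $f_j$ with parameter $k\varepsilon$. As $\varepsilon\to0$, this sum increases to $f$, and its proximal mapping tends to $\Prox_f$.

\emph{Step 2: \eqref{e:star} implies {\rm(iv)}.} Replacing $g$ by $tg$ and letting $t\to0$, we see that the Hessians of the members of $\cC$ commute at each point. Choose $h\in\cC$ and a point at which $H_h$ has the largest possible number $m$ of distinct eigenvalues. On a neighbourhood $\Omega$ of this point, $H_h$ has exactly $m$ distinct eigenvalues and analytic spectral projectors $\pi_1,\dots,\pi_m$.

Let $f\in\cF$ and $y\in\Omega$. The matrix $H_f(y)$ is a scalar on the range of each $\pi_a(y)$, since otherwise $H_{h+sf}(y)$ would have more than $m$ distinct eigenvalues for small $s>0$. This is the first part of \eqref{e:key}.

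For small $s\ge0$, the spectral projectors of $H_{h+sf}(y)$ are therefore the $\pi_a(y)$. By \eqref{e:star}, they commute with $H_h(y+t\nabla(h+sf)(y))$ for every $t>0$. Commuting orthogonal projectors at distance less than $1$ are equal. Hence
\begin{equation}\label{e:const}
\pi_a\big(y+t\nabla h(y)+ts\nabla f(y)\big)=\pi_a(y)
\end{equation}
for small $t>0$ and $s\ge0$. Put $y'=y+t\nabla h(y)$, and differentiate \eqref{e:const} at $s=0$, once in $s$ and once in $y$:
\begin{equation}
D\pi_a(y')[\nabla f(y)]=0,\qquad
D\pi_a(y')\circ(\Id+tH_h(y))=D\pi_a(y).
\end{equation}
Combining the two identities gives
\begin{equation}\label{e:resolv}
D\pi_a(y)\big[(\Id+tH_h(y))^{-1}\nabla f(y)\big]=0\quad\text{for all small }t>0.
\end{equation}
The functions $t\mapsto(1+t\mu)^{-1}$ are linearly independent for distinct $\mu$. So \eqref{e:resolv} yields the second part of \eqref{e:key}, and Proposition~\ref{p:key} gives (iv).
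\end{proof}

The classification extends to functions that are not real-valued, as long as their proximal mappings are analytic. This covers the symmetric linear relations of \cite{BSW} and barriers such as $-\log\det$.

\begin{corollary}\label{c:prox}
Let $\cF\subseteq\Gamma_0(X)$ be nonempty, and suppose that $\Prox_f$ is real-analytic for every $f\in\cF$. Then all splitting operators of $\cF$ are proximal mappings if and only if $\cF$ is simultaneously spectral.
\end{corollary}
\begin{proof}
Sufficiency is Lemma~\ref{l:suff}. For necessity, let $\hat f$ be the Moreau envelope of $f$. It is real-analytic, since $\nabla\hat f=\Id-\Prox_f$. Moreover,
\begin{equation}
R_{\gamma\hat f}=\tfrac1{1+\gamma}\Id+\tfrac\gamma{1+\gamma}R_{(1+\gamma)f}\in\cS(\cF).
\end{equation}
By Theorem~\ref{t:analytic}, the envelopes are simultaneously spectral. Translate so that $a=0$, and use $f^*=\hat f^*-\frac12\|\cdot\|^2$ and the conjugation formula from Lemma~\ref{l:suff}. This expresses $f^*$ as a sum of terms $\sum_i\theta\circ\lambda_i$. Restricting to frames shows that each $\theta$ belongs to $\Gamma_0(\RR)$. Conjugating once more gives the claim.
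\end{proof}

When the Hessians have simple eigenvalues, a single pair already carries enough information.

\begin{corollary}\label{c:pair}
Let $f,g\colon X\to\RR$ be real-analytic and convex.
\begin{enumerate}[\rm(i)]
\item Suppose that each of $H_f$ and $H_g$ has $n$ distinct eigenvalues at some point. Then $T_{\alpha f,\beta g}$ is a proximal mapping for all $\alpha,\beta>0$ if and only if $\{f,g\}$ is simultaneously spectral.
\item Suppose that $f+g$ has a unique minimizer $\bar x$, and that each of $H_f(\bar x)$ and $H_g(\bar x)$ has $n$ distinct eigenvalues. Then $T_{\gamma f,\gamma g}$ is a proximal mapping for all $\gamma>0$ if and only if $f$ and $g$ are separable in a common orthonormal basis.
\end{enumerate}
\end{corollary}
\begin{proof}
Sufficiency follows from Lemma~\ref{l:suff}. For necessity, note that \eqref{e:DRcomm} with $\alpha=\beta\to0$ shows that $H_f$ and $H_g$ commute at every point. By analyticity, both have simple eigenvalues on a dense open set, and there they have the same spectral projectors $\pi_a$. As in the proof of Theorem~\ref{t:analytic}, we have $\pi_a(y)=\pi_a(z)$ for nearby points $y,z$ of this set that are related as in \eqref{e:DRcomm}.

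(i): Letting $\beta\to0$ gives $\pi_a(y-\alpha\nabla f(y))=\pi_a(y)$ for small $\alpha>0$. Differentiating in $\alpha$ and in $y$ gives $D\pi_a(y)[(\Id-\alpha H_f(y))^{-1}\nabla f(y)]=0$. Since $H_f(y)$ has simple eigenvalues, \eqref{e:key} holds for $f$. Letting $\alpha\to0$ instead gives \eqref{e:key} for $g$. Now apply Proposition~\ref{p:key} with $h=f$.

(ii): With $\alpha=\beta=\gamma$, we have $z=y-\gamma\nabla(f+g)(y)+O(\gamma^2)$. Hence, near $\bar x$, the $\pi_a$ are constant along the gradient flow of $f+g$. Trajectories that start near $\bar x$ stay near it and converge to it. So the $\pi_a$ are constant near $\bar x$. Both Hessians are thus diagonal in a fixed basis near $\bar x$, and by analyticity everywhere.
\end{proof}

\begin{example}[a Clifford quartic]
In a space of the form (f),
\begin{equation}
\|x\|^4+\sum_{i=0}^m\scal{Q_ix}{x}^2=2\lambda_1(x)^4+2\lambda_2(x)^4 .
\end{equation}
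The Douglas--Rachford operator of this quartic and any other trace function, for instance the norm $\lambda_1+\lambda_2$, is a proximal mapping. For $m=3$ and $l=8$, the regular level sets of $\lambda$ in $\RR^{16}$ are not orbits of any group of isometries \cite{FKM}. So the decomposition in Theorem~\ref{t:analytic} need not come from group invariance in the sense of \cite{Lewis96}.
\end{example}

\begin{example}[analyticity is needed]\label{ex:width}
Let $n\ge2$, and let $K$ be a convex body of constant width that has a $C^\infty$ boundary and is not a ball. Let $\cF$ consist of the functions $\theta\circ d_K$, where $d_K$ is the distance to $K$ and $\theta$ is convex, $C^\infty$, positive on $\left]0,+\infty\right[$, and vanishes to infinite order at $0$. This is a convex cone of $C^\infty$ convex functions.

Every normal line of $K$ is normal at both points where it meets the boundary \cite{MMO}, so it is invariant under all generators. The points of $K$ are fixed. Hence every orbit lies in a line, and by Theorem~\ref{t:spectral} all Douglas--Rachford operators of $\cF$ are proximal mappings.

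However, $\cF$ is not simultaneously spectral. If the set of minimizers of a sum of trace functions is compact, then it is centrally symmetric. A centrally symmetric body of constant width is a ball.
\end{example}

\begin{remark}
Every self-dual closed convex cone $K$ gives a further nonsmooth example, with $\cF=\{\iota_K,\iota_{-K},d_K^2,d_{-K}^2\}$, where $\iota$ denotes the indicator function. Indeed, write $x=u-v$ with orthogonal $u,v\in K$. The projection of $su+tv$ onto $K$ is $s_+u+t_+v$, so condition (ii) of Theorem~\ref{t:spectral} holds. Together with Example~\ref{ex:width}, this shows that the orbitwise description cannot be replaced by a discrete list in general.
\end{remark}

\begin{remark}[open problems]
Three questions are not answered here.
\begin{enumerate}
\item Which analytic pairs have $T_{\alpha f,\beta g}$ proximal for all $\alpha,\beta>0$ when multiple eigenvalues are allowed? One must at least admit summands on which one function is arbitrary and the other has a constant scalar Hessian.
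\item For which nonsmooth convex cones of functions do the Douglas--Rachford operators alone imply the conditions of Theorem~\ref{t:spectral}?
\item Does Theorem~\ref{t:spectral} hold in Hilbert space, with orthonormal bases replaced by representations as $L^2$ spaces?
\end{enumerate}
\end{remark}

\end{document}
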